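# What Pooling Can Achieve in Hierarchical Multi-Task Learning with Finite Transformation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical multi-task learning a target task lies in nested sets of tasks, and the tasks of each set differ by transformations from a known group. A cascade pools the examples of each set and works down toward the target. Guarantees that depend only on the pool sizes have so far required special assumptions.

For every binary hypothesis class and every chain of finite groups, we show that such guarantees are governed by one VC dimension $V_l$ per level. Up to logarithms in the orbit and pool sizes, expected error $\epsilon$ on noise-free tasks requires order $V_l/\epsilon$ examples in pool $l$ when $V_l\ge2$. A new cascade attains this error with $KV_l/\epsilon^2$ examples and tolerates noise $\epsilon^2/K$, where $K=\exp O(\min\{L,\sqrt{\log V_0}\})$ at depth $L$. In the worst case over classes, no learner improves the power of $\epsilon$ or the order of $\log K$. We also determine which pointwise rules for combining the levels let each pool pay only for its own transformations: they are exactly the decision lists. The results concern sample size, not running time.

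## 1. Introduction

Tasks are seldom equally related. A target may have a few close relatives and many distant ones, each contributing very little data. The simplest way to use them is to merge their samples. Here we ask how much of the target can be learned in this way.

Baxter (2000) bounded the benefit of a shared inductive bias, and Ben-David and Borbely (2008) specialized this theory to tasks related by a group of transformations. Their bounds ask for a substantial sample from every task. Later work obtains guarantees from few examples per task, by testing which biases can fit each task's sample (Aliakbarpour et al., 2024; Alon et al., 2024). Pooling has also been analyzed for tasks that share an optimal classifier (Hanneke and Kpotufe, 2022), which transformed tasks generally do not.

The closest work, and our starting point, is (Zweig and Weinshall, 2013). It replaces the single group by a chain and proposes a top-down cascade on the pooled samples. Its guarantee involves only the total size of each pool, however thinly the examples are spread over tasks. That guarantee is stated under two sufficient conditions, transformation-multiplicativity and indifference. It leaves open when a guarantee of this kind is possible at all.

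We answer this question for finite groups. Let $V_l$ be the VC dimension obtained when a hypothesis may be used only at points where it is *not* constant on the orbit of the previous level's group.

* **Sufficiency (Theorem 1).** For every class, let $\eta$ be the best error in the class and $N_l$ the size of pool $l$. A top-down cascade has expected error about $\sqrt{\eta+\max_l V_l/N_l}$, up to logarithms and a factor $\exp O(\min\{L,\sqrt{\log V_0}\})$. The exponent $1/2$ does not deteriorate with depth.
* **Necessity (Theorem 2).** For every class and every level with $V_l\ge2$, no guarantee in terms of pool sizes is better than order $\min\{1,V_l/N_l\}$, up to the logarithm of the orbit size. The hard instances give one example to each task outside that level.
* **Sharpness (Theorem 3).** For some classes the square root and the depth factor are unavoidable. This holds for all learners and any fixed number $m$ of examples per auxiliary task, with groups that grow with $m$.
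* **Multiplicativity (Theorem 4).** A pointwise rule for combining the levels allows a bound in terms of each level's own transformations exactly when it is a decision list. Products are a special case.

The upper bound rests on viewing *every* hypothesis as a decision list (Rivest, 1987) along the chain: a point is decided at the first level where the hypothesis is constant on its orbit. An early stage cannot tell which of its candidate rules is right, and its mistakes become noise for later stages. Our cascade therefore passes down two vote totals per point, updated so that a potential grows by only a constant factor per level.

Several tools are borrowed. The $V_l$ are VC dimensions of partial classes (Alon et al., 2021). The opposite restriction, to points where a hypothesis is constant on a neighborhood, appears in robust learning (Attias et al., 2022). Our weight update is the Prod rule (Cesa-Bianchi et al., 2007). Our candidate sets combine compression of an inflated sample (Montasser et al., 2019) with enumeration of labelings (Hopkins et al., 2022). The lower bounds use soft covering (Han and Verdú, 1993). A square-root dependence on noise is also known for learning with arbitrary test examples (Goldwasser et al., 2020).

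Section 2 gives the setting and the algorithm. Section 3 analyzes one stage and then the whole hierarchy. Section 4 proves the lower bounds, and Section 5 returns to multiplicativity.

## 2. Hierarchical Multi-Task Setting

### 2.1. Task Relatedness Background

Let $\mathcal X$ be a countable domain and $\mathbb H$ a nonempty class of functions $\mathcal X\to\{0,1\}$. Task $i$ is a distribution $P_i$ on $\mathcal X\times\{0,1\}$, and task 1 is the target. Write $Er(h)=P_1\{h(x)\ne y\}$ and $Er(\mathbb H)=\inf_{h\in\mathbb H}Er(h)$. We call $Er(\mathbb H)$ the *noise*.

Following Zweig and Weinshall (2013), the learner knows nested sets of tasks and nested groups of permutations of $\mathcal X$:
$$\mathcal T_0\supseteq\dots\supseteq\mathcal T_L=\{1\},\qquad \mathcal F_0\supseteq\dots\supseteq\mathcal F_L=\{\mathrm{id}\}.$$
For each $i\in\mathcal T_l$ there is an unknown $f\in\mathcal F_l$ with $P_i(x,y)=P_1(f(x),y)$. Our groups are finite, and $M$ denotes the largest size of an $\mathcal F_0$-orbit.

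All examples are independent. *Pool $l$* consists of the $N_l$ examples drawn from tasks in $\mathcal T_l$, so $N_0\ge\dots\ge N_L\ge1$.

**Definition 1** Fix $\mathbb H$, the groups and the pool sizes. Let $R(\eta)$ be the minimax expected target error. The worst case is over all related tasks with $Er(\mathbb H)\le\eta$ and all ways of dividing the pools among tasks. The learner knows $\eta$ and the task of each example. It may randomize and may output any classifier.

**Lemma 1** For an example $(x,y)$ in pool $l$, the pair $(\mathcal F_lx,y)$ has the same law as under $P_1$.

*Proof.* We have $(f(x),y)\sim P_1$ for some $f\in\mathcal F_l$, and $\mathcal F_lf(x)=\mathcal F_lx$. ∎

A procedure that looks only at $\mathcal F_l$-orbits and labels can thus be analyzed as if pool $l$ were drawn from $P_1$. Throughout, $C$ denotes a sufficiently large absolute constant.

### 2.2. Sensitive Dimensions

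For any classifier $h$, define
$$h_{[l]}(x)=\begin{cases}b&\text{if } h\equiv b \text{ on }\mathcal F_lx,\\ *&\text{if } h \text{ is not constant on }\mathcal F_lx,\end{cases}$$
and put $h_{[-1]}\equiv *$. Thus $h_{[l]}$ is $\mathcal F_l$-invariant and $h_{[L]}=h$.

**Definition 2** The *sensitive dimension* $V_l$ is the largest $V$ for which there are points $x_1,\dots,x_V$ with the following property. For every $\sigma\in\{0,1\}^V$, some $h\in\mathbb H$ satisfies $h(x_i)=\sigma_i$ and $h_{[l-1]}(x_i)=*$ for all $i$.

We have $VCdim(\mathbb H)=V_0\ge V_1\ge\dots\ge V_L$, and we assume $V_0<\infty$. Put
$$\bar V_l=\max\{V_l,1\},\qquad \kappa_l=\bar V_l/N_l,\qquad \kappa=\max_l\kappa_l,\qquad \lambda=\ln(2MN_0).$$

As an example, take halfspaces $\mathbf 1\{w\cdot x>0\}$ on $\mathbb Z^d$, with $L=1$.

* Let $\mathcal F_0$ flip the sign of the last coordinate. On an orbit where the halfspace is not constant, it equals $\mathbf 1\{w_dx_d>0\}$. Hence $V_1\le1$.
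* Let $\mathcal F_0$ flip the last two signs independently. The points $e_i+e_{d-1}-e_d$, for $i\le d-2$, and the weights $(\pm\frac12,\dots,\pm\frac12,1,1)$ show that $V_1\ge d-2$.

By Theorems 1 and 2, in the noise-free case pooling reduces the target's dependence on $d$ to polylogarithmic for one flip. For two flips the dependence remains linear.

### 2.3. Hierarchical Learning Paradigm - the Voting Cascade

A *candidate* at level $l$ is an $\mathcal F_l$-invariant map $c:\mathcal X\to\{0,1,*\}$. It proposes a label or abstains. Candidates at level $L$ never abstain.

**Definition 3** The *voting cascade* receives $\gamma>0$, finite nonempty candidate sets $\mathcal C_0,\dots,\mathcal C_L$, and disjoint batches, where batch $l$ has $n_l\ge1$ examples from pool $l$.

1. Set the vote totals $v^0\equiv v^1\equiv\gamma$.
2. For $l=0,\dots,L-1$:

   (a) For a distribution $q$ on $\mathcal C_l$ and $b\in\{0,1\}$, write
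   $$v_q^b(x)=v^b(x)+\frac{q\{c:c(x)=b\}}{v^{1-b}(x)}.\tag{1}$$

   (b) Give each candidate weight 1. On the $t$-th example $(x,y)$ of batch $l$, let $q_t$ be the normalized weights. Multiply the weight of $c$ by $1+\frac\gamma2(s_t^+(c)-s_t^-(c))$, where
   $$s_t^+(c)=\frac{\mathbf 1\{c(x)=y\}}{v_{q_t}^y(x)},\qquad s_t^-(c)=\frac{\mathbf 1\{c(x)=1-y\}}{v^y(x)}.$$

   (c) Replace $v$ by $v_{\bar q}$, where $\bar q$ is the average of $q_1,\dots,q_{n_l}$.
3. For $c\in\mathcal C_L$, let $\hat c(x)$ be 1 if $v^1(x)\ge1$, otherwise 0 if $v^0(x)\ge1$, and otherwise $c(x)$. Output a classifier $h^\diamond=\hat c$ with the fewest errors on batch $L$.

Stage $l$ evaluates only $\mathcal F_l$-invariant functions, so Lemma 1 applies to it.

## 3. Cascade Generalization

### 3.1. A Single Stage

In the next lemma $v$ denotes the totals entering stage $l$, which we regard as fixed. Expectations are over batch $l$ and a fresh $(x,y)\sim P_1$.

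**Lemma 2** For every $c\in\mathcal C_l$,
$$\mathbb E\Big[v_{\bar q}^{1-y}(x)+\frac{\mathbf 1\{c(x)=y\}}{v_{\bar q}^{y}(x)}\Big]\le \mathbb E\Big[4v^{1-y}(x)+\frac{3\cdot\mathbf 1\{c(x)=1-y\}}{v^{y}(x)}\Big]+\frac{4\ln|\mathcal C_l|}{\gamma n_l}.$$

*Proof.* All totals are at least $\gamma$. Hence $\frac\gamma2s_t^\pm(c)\in[0,\frac12]$, and at most one of the two is nonzero. On this interval, $\ln(1+u)\ge u/2$ and $\ln(1-u)\ge-3u/2$.

In round $t$ the total weight is multiplied by $1+\frac\gamma2\langle q_t,s_t^+-s_t^-\rangle$. The final weight of $c$ is at most the final total weight. Taking logarithms gives
$$\sum_t\Big(\tfrac12s_t^+(c)-\tfrac32s_t^-(c)\Big)\le\frac{2\ln|\mathcal C_l|}{\gamma}+\sum_t\langle q_t,s_t^+-s_t^-\rangle.$$
At the $t$-th example $(x_t,y_t)$, formula (1) gives
$$\langle q_t,s_t^+\rangle\le v^{1-y_t}(x_t),\qquad \langle q_t,s_t^-\rangle=v_{q_t}^{1-y_t}(x_t)-v^{1-y_t}(x_t).$$
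Substituting and multiplying by 2,
$$\sum_t\big(2v_{q_t}^{1-y_t}(x_t)+s_t^+(c)\big)\le\sum_t\big(4v^{1-y_t}(x_t)+3s_t^-(c)\big)+\frac{4\ln|\mathcal C_l|}{\gamma}.$$
Take expectations, using that $q_t$ is independent of $(x_t,y_t)$, and divide by $n_l$. Both $v_q^b(x)$ and $1/v_q^b(x)$ are convex in $q$, so Jensen's inequality finishes the proof. ∎

### 3.2. The Whole Hierarchy

Fix $h\in\mathbb H$. A candidate needs to imitate $h_{[l]}$ only where the previous level has not already decided. Accordingly, let
$$\Delta_l(c)=\{x:h_{[l-1]}(x)=*,\ c(x)\ne h_{[l]}(x)\},\qquad \tau_l=\min_{c\in\mathcal C_l}P_1(\Delta_l(c))+\frac{\ln|\mathcal C_l|}{n_l}.$$

**Lemma 3** For fixed candidate sets,
$$\mathbb E\,Er(h^\diamond)\le2\cdot4^L\Big(\gamma+\frac{Er(h)+\sum_{l<L}\tau_l}{\gamma}\Big)+2\tau_L.$$

*Proof.* Let $c_l$ attain the minimum in $\tau_l$. Define sets of labeled points by
$$W_{-1}=\Big\{h(x)\ne y\ \text{ or }\ x\in\bigcup_{l<L}\Delta_l(c_l)\Big\},\qquad W_l=W_{l-1}\cup\{c_l(x)=y\}\quad(0\le l<L).$$
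We claim that $h_{[l-1]}(x)=*$ outside $W_{l-1}$. This holds for $l=0$. If it holds for some $l<L$, then outside $W_{l-1}$ we have $c_l(x)=h_{[l]}(x)\in\{y,*\}$. This proves the claim for $l+1$, and also shows that
$$\{c_l(x)=1-y\}\subseteq W_{l-1}.\tag{2}$$

Let $v_l$ be the totals after stage $l$, with $v_{-1}^b\equiv\gamma$. Define
$$\Phi_l=\mathbb E\Big[v_l^{1-y}(x)+\frac{\mathbf 1_{W_l}(x,y)}{v_l^y(x)}\Big].$$
Totals only increase, so
$$\frac{\mathbf 1_{W_l}}{v_l^y}\le\frac{\mathbf 1_{W_{l-1}}}{v_{l-1}^y}+\frac{\mathbf 1\{c_l=y\}}{v_l^y}.$$
Lemma 2 and (2) now give $\Phi_l\le4\Phi_{l-1}+4\ln|\mathcal C_l|/(\gamma n_l)$. Since $\Phi_{-1}=\gamma+P_1(W_{-1})/\gamma$,
$$\Phi_{L-1}\le4^L\Big(\gamma+\frac{Er(h)+\sum_{l<L}\tau_l}{\gamma}\Big).$$

Suppose $\hat c_L$ errs at $(x,y)$. Then either $v_{L-1}^{1-y}(x)\ge1$, or both totals are below 1 and $c_L(x)\ne y$. In the second case the claim shows that $(x,y)\in W_{L-1}$ or $x\in\Delta_L(c_L)$. Therefore
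$$\mathbb E\,Er(\hat c_L)\le\Phi_{L-1}+P_1(\Delta_L(c_L)).$$

Finally, condition on the earlier stages. Each $\hat c$ has empirical error $\widehat{Er}$ on batch $L$ satisfying $\mathbb E\exp(n_L(Er/2-\widehat{Er}))\le1$. Hence $\mathbb E\max_c(Er(\hat c)/2-\widehat{Er}(\hat c))\le\ln|\mathcal C_L|/n_L$. The empirical minimizer therefore has expected error at most $2Er(\hat c_L)+2\ln|\mathcal C_L|/n_L$. ∎

### 3.3. Constructing the Candidates

We use the one-inclusion predictor of Haussler et al. (1994), in its form for partial classes (Alon et al., 2021):

> For a class of partial binary functions of VC dimension at most $d$, there is a map $\mathcal A$ from labeled sequences to total classifiers with the following property. If a finitely supported distribution is labeled by a member of the class that is defined on its support, then $\mathcal A$ has expected error at most $d/(s+1)$ given $s$ independent examples.

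**Lemma 4** From $n\ge1$ examples of pool $l$ one can construct $\mathcal C_l$ such that $\ln|\mathcal C_l|=O(\bar V_l\lambda^2)$ and, for every $h\in\mathbb H$,
$$\mathbb E\min_{c\in\mathcal C_l}P_1(\Delta_l(c))=O(\bar V_l\lambda^2/n).$$

*Proof.* Restrict each $h\in\mathbb H$ to $\{h_{[l-1]}=*\}$. The resulting partial class has VC dimension $V_l$. Let $\mathcal A$ be its predictor, and put $T=\lceil18\ln(2nM)\rceil$ and $k=3\bar V_lT$.

Let $x_1,\dots,x_n$ be the sampled points. Take any sequence of $k$ arbitrarily labeled points from $\bigcup_i\mathcal F_lx_i$. Split it into $T$ blocks of length $3\bar V_l$, apply $\mathcal A$ to each block, and let $\tilde h$ be the majority vote. Let $\mathcal C_l$ consist of all the maps $\tilde h_{[l]}$ so obtained.

Fix in advance a listing of length $M$ of each $\mathcal F_l$-orbit, with repetitions allowed. A candidate is then named by $k$ triples, each consisting of a sample index, a position in the orbit and a label. There are $Q=(2nM)^k$ names, and $\ln Q=O(\bar V_l\lambda^2)$. The construction uses only orbits, so we may assume that the $x_i$ come from $P_1$.

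Fix $h$. Let $S$ be the union of the orbits $\mathcal F_lx_i$ with $h_{[l-1]}(x_i)=*$, labeled by $h$. The restriction of $h$ is defined on all of $S$. Suppose $S$ is nonempty. By the minimax theorem, there is a distribution over blocks from $S$ under which $\mathcal A$ misclassifies each point of $S$ with probability at most $1/3$. By Hoeffding's inequality, the majority over $T$ independent blocks errs somewhere on $S$ with probability at most $nMe^{-T/18}<1$. Thus some candidate $c$ has no $x_i$ in $\Delta_l(c)$. This also holds when $S$ is empty.

A candidate with a fixed name depends on at most $k$ sample points. For $k\le n/2$, a union bound therefore gives
$$\Pr\big\{\min_cP_1(\Delta_l(c))>u\big\}\le Qe^{-un/2}.$$
Integrating bounds the expectation by $2(\ln Q+1)/n$. For $k>n/2$ the asserted bound is trivial. ∎

### 3.4. Guarantees for Every Class

**Theorem 1** For every class of finite VC dimension, every chain of finite groups and all pool sizes:

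(a) $\displaystyle R(\eta)\le C^{L+1}\Big(\sqrt{\eta+\lambda^2\textstyle\sum_{l<L}\kappa_l}+\lambda^2\kappa_L\Big)$.

(b) $\displaystyle R(\eta)\le e^{C\sqrt{\ln(V_0+2)}}\sqrt{\eta+\lambda^2\kappa}$, whatever the depth.

Both bounds are attained by voting cascades.

*Proof.* (a) If $N_L<2L+2$ the bound exceeds 1. Otherwise let $n_l=\lfloor N_l/(2L+2)\rfloor$. Going from level $L$ up to level 0, reserve two unused batches of size $n_l$ in pool $l$. This is possible because lower levels have used at most $2(L-l)n_l$ examples.

Use the first batch for Lemma 4 and the second for the cascade. Then $\mathbb E\tau_l=O((L+1)\lambda^2\kappa_l)$. Set $\gamma$ equal to the expression in parentheses in (a). Average Lemma 3 over the candidate sets and take the infimum over $h$.

(b) We skip levels whose dimensions are close. Put $s=\sqrt{\ln(V_0+2)}$ and $l_{-1}=-1$. Let $l_j$ be the largest index with $\bar V_{l_j}\ge e^{-s}\bar V_{l_{j-1}+1}$, and stop when $l_r=L$. Before stopping, each step reduces $\bar V_{l_{j-1}+1}$ by a factor exceeding $e^s$. Hence $r\le s$.

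The levels $l_0<\dots<l_r$ form a hierarchy. Its $j$-th sensitive dimension is $V_{l_{j-1}+1}$ and its $j$-th pool has size $N_{l_j}$, so all its ratios are at most $e^s\kappa$. Part (a) gives error at most
$$C^{r+1}\big(\sqrt{\eta+re^s\lambda^2\kappa}+e^s\lambda^2\kappa\big).$$
We may assume $\lambda^2\kappa\le1$, and (b) follows after enlarging $C$. ∎

## 4. Cascade Optimality

### 4.1. A Lower Bound for Every Class

**Theorem 2** For every class, every chain of finite groups and every level with $V_l\ge2$,
$$R(0)\ge\frac1{128}\min\Big\{1,\frac{V_l}{N_l\ln(2M)}\Big\}.$$

*Proof.* Let $x_0,\dots,x_D$ witness Definition 2, where $D=V_l-1$. For $\sigma\in\{0,1\}^D$, let $h_\sigma$ be a witnessing hypothesis with labels $0,\sigma_1,\dots,\sigma_D$. If $l\ge1$, choose $w_i(\sigma)\in\mathcal F_{l-1}x_i$ at which $h_\sigma$ equals $1-\sigma_i$.

Draw $\sigma$ uniformly, and let $p=\min\{1,D/(8N_l\ln(2M))\}$. With probability $1-p$ the target outputs $(x_0,0)$. Otherwise it picks a uniform index $i\in\{1,\dots,D\}$ and outputs $(x_i,\sigma_i)$ or $(w_i(\sigma),1-\sigma_i)$ with equal probability. When $l=0$, both alternatives are $(x_i,\sigma_i)$. In all cases $Er(h_\sigma)=0$.

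Let the tasks in $\mathcal T_l$ equal the target. Give every other task one example and an independent uniform transformation from $\mathcal F_{l-1}$. Given index $i\ge1$, such an example is a uniform point of $\mathcal F_{l-1}x_i$ with an independent fair label. These examples are therefore independent of $\sigma$ and of pool $l$.

Reveal the indices of all examples, which are independent of $\sigma$. Given its index, an example of pool $l$ is fixed if the index is 0, and takes at most $2M$ values otherwise. The bits of $\sigma$ are independent, so any output $\hat h$ satisfies
$$\sum_{i=1}^DI(\sigma_i;\hat h(x_i))\le I(\sigma;\text{data})\le N_l\,p\ln(2M)\le D/8.$$
By Pinsker's and Jensen's inequalities, the average of $\Pr\{\hat h(x_i)\ne\sigma_i\}$ is at least $1/4$. Each $(x_i,\sigma_i)$ has mass at least $p/(2D)$, so the expected error is at least $p/8$. Finally, $D\ge V_l/2$. ∎

Thus, for $\epsilon<1/128$, error $\epsilon$ requires $N_l\ge V_l/(128\,\epsilon\ln(2M))$ whenever $V_l\ge2$. By Theorem 1, error $\epsilon$ is attained once $\eta\le\epsilon^2/K$ and $N_l\ge K\lambda^2\bar V_l/\epsilon^2$ for all $l$, where
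$$K=\exp O\big(\min\{L+1,\sqrt{\ln(V_0+2)}\}\big).$$
We next show that some classes need both $K$ and the second factor of $1/\epsilon$.

### 4.2. Planted Hierarchies

The following is a standard form of soft covering.

**Lemma 5** Let $\mu\ll\nu$ be distributions on a finite set. Draw $p\ge2$ independent elements from $\nu$, and replace one at a uniform position by a draw from $\mu$. The total variation distance of the result from $\nu^{\otimes p}$ is at most $4(KL(\mu\|\nu)+1)/\ln p$. If $\mu\le A\nu$, it is also at most $\sqrt{A/p}$.

*Proof.* Let $\ell=\mu/\nu$ and, for any $A>0$, let $\ell'=\ell\,\mathbf 1\{\ell\le A\}$. For independent $Z_j\sim\nu$, the distance is
$$\mathbb E\Big(1-\frac1p\sum_j\ell(Z_j)\Big)_+\le\mathbb E\Big(1-\frac1p\sum_j\ell'(Z_j)\Big)_+\le\mu\{\ell>A\}+\sqrt{A/p},$$
because $\mathbb E_\nu\ell'=1-\mu\{\ell>A\}$ and $\mathbb E_\nu\ell'^2\le A$. This proves the second assertion.

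For the first, take $A=\sqrt p$. Since $\mathbb E_\mu(\ln\ell)_+\le KL(\mu\|\nu)+1$, Markov's inequality bounds the first term by $2(KL(\mu\|\nu)+1)/\ln p$. The second term is $p^{-1/4}\le2/\ln p$. ∎

Let $\phi:A_0\times\dots\times A_L\to\{0,1\}$ be a function on finite alphabets. Let $(y,z_0,\dots,z_L)$ be a random vector with $y\in\{0,1\}$ and $z_l\in A_l$. Write $\nu_l$ for the law of $z_l$, and $\beta$ for the smallest positive mass in any $\nu_l$.

**Definition 4** The *planted hierarchy* with $\rho$ rows and $p_0,\dots,p_L$ columns is defined as follows.

1. A point $x$ consists of $L+1$ arrays. Array $l$ has size $\rho\times p_l$ and entries in $A_l$.
2. A hypothesis reads one fixed position in each array and applies $\phi$. The class $\mathbb H$ contains all such hypotheses.
3. $\mathcal G_l$ cyclically shifts the rows of array $l$, and $\mathcal F_l=\mathcal G_{l+1}\times\dots\times\mathcal G_L$. In the *full version*, $\mathcal G_l$ also cyclically shifts the columns.
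4. Secret columns $J_0,\dots,J_L$ are drawn independently and uniformly. To generate a target example, draw $(y,z)$, fill array $l$ independently from $\nu_l$, and overwrite its entry $(0,J_l)$ with $z_l$.
5. A task in $\mathcal T_k\setminus\mathcal T_{k+1}$ does the same, except that for each $l>k$ it uses its own secret uniform row in place of row 0.

In both versions, $\mathbb H$ is closed under $\mathcal F_0$, the tasks are related as required, and $Er(\mathbb H)\le\Pr\{\phi(z)\ne y\}$. Below, $H(z_l)$ is the entropy of $z_l$ in nats.

**Lemma 6** Let $r<L$, and let $E=\{(z_{r+1},\dots,z_L)=w\}$ have positive probability. Suppose that each auxiliary task has at most $m$ examples, and that
$$\rho\ge(20LN_0)^2\beta^{-m},\qquad \ln p_l\ge80L\Big(N_lI(z_l;y)+N_{l+1}H(z_l)+\ln\frac e\beta\Big)\quad(l\le r).\tag{3}$$
Then, averaged over the secrets, every learner has expected error at least
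$$\min_b\Pr\{E,\ y=b\}-\Pr(E)/10.$$

*Proof.* Consider the joint law of the training data and a target test example conditioned on $E$. To *erase* an array is to omit its overwriting step. We erase arrays in two phases and bound the total variation cost.

First take a task in $\mathcal T_k\setminus\mathcal T_{k+1}$ and a level $l>k$. Condition on all the vectors $(y,z)$ and all secret columns. Viewed across this task's examples, the rows of array $l$ are independent and identically distributed, except for one row at a uniform position. That row has relative density at most $\beta^{-m}$. By Lemma 5, erasing array $l$ in this task costs at most $\sqrt{\beta^{-m}/\rho}$. There are at most $LN_0$ such erasures, with total cost at most $1/20$.

Next, for $l=0,\dots,r$ in this order, erase array $l$ in pool $l$ and in the test example. At step $l$, all arrays with smaller index are already erased. Condition on

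* all labels and the columns $J_{l+1},\dots,J_L$;
* the letters $z_{l+1},\dots,z_k$ of each example from $\mathcal T_k\setminus\mathcal T_{k+1}$, with $k=L$ for target and test examples.

Given these variables, row 0 of array $l$ in the affected examples is independent of everything else observed. Viewed across those examples, its columns have the form in Lemma 5. Here $\nu$ is a power of $\nu_l$, and $\mu$ is the product of the conditional laws of $z_l$.

The expected divergence is a sum over examples. One from $\mathcal T_l\setminus\mathcal T_{l+1}$ contributes $I(z_l;y)$. One from pool $l+1$ contributes at most $H(z_l)$. The test example contributes at most $\ln(1/\beta)$. By Lemma 5 and (3), step $l$ costs at most $1/(20L)$. This phase therefore also costs at most $1/20$.

After both phases, the test point depends only on $w$, the secret columns and fresh noise. Its label is independent of all that the learner sees, so the learner errs with probability at least $\min_b\Pr\{y=b\mid E\}$. Subtract $1/10$ and multiply by $\Pr(E)$. ∎

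### 4.3. Accuracy, Noise and Depth

**Theorem 3** Let $L,m\ge1$, $\epsilon\in(0,\frac12]$ and $\theta\in(0,1]$. Put $\xi=2^{1-L}\epsilon^2$ and $\Lambda=\ln(2m/(\theta\xi))$. There are a finite domain, a class, a chain of depth $L$ and pool sizes with
$$\kappa\le\theta,\qquad \ln V_0\le\ln N_0=O(L\Lambda),\qquad \ln M=O(L(L+m)\Lambda),$$
for which the following holds. Whenever each auxiliary task has at most $m$ examples, every learner has expected error at least $\epsilon/4$

(a) on some related tasks with $Er(\mathbb H)\le\xi$;

(b) on some related tasks with $Er(\mathbb H)=0$, provided $\theta\ge10^4L\xi$.

*Proof.* Let $A_0=\{0,*\}$, $A_L=\{0,1\}$, and $A_l=\{0,1,*\}$ otherwise. Let $\phi$ return its first argument different from $*$.

*The noisy law.* Put $a=2^{1-L}\epsilon$. Let $\Pr\{y=1\}=\epsilon$, and let $U$ be independent of $y$ and uniform on $[0,1]$. Set $z_0=0$ if $U<a$, and $z_0=*$ otherwise. For $1\le l<L$, set
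$$z_l=\begin{cases}1-y&U<2^{l-1}a,\\ y&2^{l-1}a\le U<2^la,\\ *&\text{otherwise.}\end{cases}$$
Set $z_L=1$ if $U<\epsilon$, and $z_L=y$ otherwise.

Each $z_l$ with $l<L$ is independent of $y$. Moreover, $\phi(z)\ne y$ exactly on the event $\{y=1,U<a\}$, which has probability $a\epsilon=\xi$.

*The noise-free law.* On that event, change $z_0,\dots,z_{L-1}$ from 0 to $*$. Now $\phi(z)=y$ always. For $l<L$, the law of $z_l$ given $y=0$ has mass at least $a$ on 0 and at least $1/2$ on $*$. The law given $y=1$ is obtained from it by moving mass $a$ from 0 to $*$. Its $\chi^2$-divergence from the law given $y=0$ is thus at most $a+2a^2\le2a$. Hence $I(z_l;y)\le2a\epsilon=2\xi$.

Under both laws $\beta\ge a/2\ge\xi$. For $E=\{z_L=1\}$ we have $\min_b\Pr\{E,y=b\}\ge\epsilon/2$ and $\Pr(E)\le2\epsilon$. So Lemma 6, with $r=L-1$, gives error at least $\epsilon/4$ once (3) holds.

*Parameters.* Take
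$$B=\lceil10^4L/\theta\rceil,\qquad d=\lceil C(L+m)\Lambda\rceil,\qquad d_l=dB^{L-l},\qquad N_l=\lceil4d_l/\theta\rceil.$$
Use $\rho=2^d$ rows, $p_l=2^{d_l}$ columns for $l<L$, and $p_L=1$.

We have $\ln N_0\le\ln(5d)+O(L\Lambda)$ and $\ln(1/\beta)\le\Lambda$. For large $C$, the first condition of (3) follows, as does $d\ge\ln(e/\beta)$. In the second condition, the three terms on the right are at most $0.08d_l$, $0.05d_l$ and $0.01d_l$, where the first vanishes under the noisy law. Their sum is below $\ln p_l=d_l\ln2$.

If a hypothesis is not constant on $\mathcal F_{l-1}x$, then it reads $*$ in arrays $0,\dots,l-1$. Its value at $x$ is then determined by its positions in the other arrays. Counting those positions gives $V_l\le\sum_{k\ge l}(d+d_k)\le4d_l$, so $\kappa\le\theta$. Finally, $M\le\rho^L$. ∎

Three choices of parameters, all with $m=1$, show that Theorem 1 is sharp.

* With $L=1$ and $\theta\to0$, noise $\epsilon^2$ forces error $\epsilon/4$, although $\lambda^2\kappa\to0$. Even a constant-factor approximation to $Er(\mathbb H)$ is impossible in general.
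* With $L=1$, small $\epsilon$ and $\theta=10^4\epsilon^2$, the noise-free error is $\Omega(\sqrt\kappa)$, while $\lambda=O(\ln(1/\epsilon))$.
* With $\epsilon=\frac12$, large $L$ and $\theta=10^4L\xi$, the noise-free error is at least $1/8$. Here $\lambda^2\kappa\le2^{-L}L^{O(1)}$ and $\ln V_0=O(L^2)$. The prefactors in Theorem 1 must therefore be $2^{\Omega(L)}$ and $e^{\Omega(\sqrt{\ln V_0})}$.

## 5. Transformation-Multiplicativity Revisited

The bound of Zweig and Weinshall (2013) charges each pool only for the transformations shared at its level. To see when this is possible, let $\mathcal G_0,\dots,\mathcal G_L$ be finite groups with $\mathcal F_l=\mathcal G_{l+1}\circ\mathcal F_{l+1}$ for $l<L$. They need not commute. For a known $h$, let
$$\mathbb H=\{h\circ g_0\circ\dots\circ g_L:g_l\in\mathcal G_l\}.$$

**Definition 5** The *pattern* at $x$ is the function $\phi_x(g_0,\dots,g_L)=h(g_0\cdots g_Lx)$. It is an *instance* of $\phi:A_0\times\dots\times A_L\to\{0,1\}$ if there are maps $\pi_l:\mathcal G_l\to A_l$, which may depend on $x$, such that
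$$\phi_x(g_0,\dots,g_L)=\phi(\pi_0(g_0),\dots,\pi_L(g_L)).$$

**Definition 6** A function $\phi$ is a *decision list* if, for each $l<L$, the restrictions $\phi(a_0,\dots,a_l,\cdot)$ include at most one non-constant function.

In other words, the arguments are read in order, and each either fixes the output or passes control on with no other effect. Instances of decision lists are decision lists.

If multiplicativity holds at $x$ for all transformations, then $\phi_x=\prod_lh(g_lx)$, which is a decision list. The majority of three bits is not one, since fixing the first bit leaves either AND or OR.

**Theorem 4**

(a) Suppose $Er(\mathbb H)\le\eta$ and $\phi_x$ is a decision list for $P_1$-almost every $x$. Then a voting cascade has expected error at most
$$C^{L+1}\Bigg(\sqrt{\eta+\sum_{l<L}\frac{\ln(2|\mathcal G_l|)}{N_l}}+\frac{\ln(2|\mathcal G_L|)}{N_L}\Bigg).$$

(b) Let $\phi$ be a function on finite alphabets that is not a decision list, and let $m\ge1$ and $\theta>0$. There is a hierarchy whose patterns are all instances of $\phi$, with $\ln(2|\mathcal G_l|)/N_l\le\theta$ for all $l$, for which the following holds. Whenever each auxiliary task has at most $m$ examples, every learner has expected error at least $1/5$ on some noise-free related tasks.

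*Proof.* (a) For $l\ge1$ and each $\mathcal F_{l-1}$-orbit, choose $u\in\mathcal G_0\circ\dots\circ\mathcal G_{l-1}$ such that $h\circ u$ is not constant on the orbit. If there is no such $u$, choose arbitrarily. For $l=0$, let $u$ be the identity. For $g\in\mathcal G_l$, define
$$c_g(x)=(h\circ u\circ g)_{[l]}(x),$$
using the $u$ chosen for the orbit of $x$. This gives at most $|\mathcal G_l|$ candidates.

Let $h^*=h\circ g_0\circ\dots\circ g_L$ be optimal in $\mathbb H$. Since $g_{l+1}\cdots g_L\in\mathcal F_l$, we have $h^*_{[l]}=(h\circ g_0\circ\dots\circ g_l)_{[l]}$. In particular $c_{g_0}=h^*_{[0]}$.

Now let $l\ge1$, and suppose that $\phi_x$ is a decision list and $h^*_{[l-1]}(x)=*$. Then $h\circ g_0\circ\dots\circ g_{l-1}$ and $h\circ u$ are both non-constant on $\mathcal F_{l-1}x$. By Definition 6 they agree on this orbit. The orbit contains $g_l\mathcal F_lx$, so $c_{g_l}(x)=h^*_{[l]}(x)$.

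Thus $\tau_l\le\ln|\mathcal G_l|/n_l$ for the comparator $h^*$. Apply Lemma 3, choosing the batches and $\gamma$ as in Theorem 1(a).

(b) Let $r<L$ be the first level with two distinct non-constant restrictions $\psi,\psi'$. By minimality they can be written with a common prefix, as $\psi=\phi(u,a,\cdot)$ and $\psi'=\phi(u,a',\cdot)$. After exchanging their names if necessary, choose $w,w_0,w_1$ with
$$\psi(w)=1,\qquad\psi'(w)=0,\qquad\psi(w_0)=0,\qquad\psi'(w_1)=1.$$
Let $z$ be uniform on
$$(u,a,w),\quad(u,a',w),\quad(u,a,w_0),\quad(u,a',w_1),$$
and let $y=\phi(z)$. Then $z_0,\dots,z_{r-1}$ are constant, $z_r$ is independent of $y$, and $\beta\ge1/4$. The event $E=\{(z_{r+1},\dots,z_L)=w\}$ has probability $1/2$, and $y$ is uniform on it.

Use the full version of the planted hierarchy, with $h$ reading position $(0,0)$ of every array. Its class has the required form, and all its patterns are instances of $\phi$. Take $N_l=n^{L+1-l}$. With $L$ and $m$ fixed, (3) holds with $\ln\rho=O(\ln n)$, $\ln p_r=O(N_{r+1})$, and all other $p_l$ bounded. Hence $\ln(2|\mathcal G_l|)/N_l\to0$ at every level as $n\to\infty$. Lemma 6 gives error at least $\frac14-\frac1{20}=\frac15$. ∎

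Part (a) needs no indifference assumption, at the price of a square root. That price cannot be avoided even for products. For $L=1$, the rule $\phi$ in the proof of Theorem 3 is the product $\mathbf 1\{z_0=*\}\cdot z_1$, and the full version of that hierarchy has $\ln(2|\mathcal G_l|)/N_l\le\theta$.

## 6. Summary

For finite groups, each pool of a task hierarchy must pay for the part of the class that is still sensitive to the previous level's group. Up to the factors in Theorem 1, this payment is also enough, and a top-down cascade attains it. In the worst case the error scales as a square root, and depth costs a factor $\exp\Theta(\sqrt{\log V_0})$. Among pointwise rules for combining the levels, decision lists are exactly those that let each pool pay only for its own transformations.

Several questions remain. The characterization loses logarithms of the orbit size and does not cover infinite orbits. For an individual class, we have not determined where the dependence on accuracy lies between $1/\epsilon$ and $1/\epsilon^2$. Theorem 2 concerns guarantees in terms of pool sizes, so a learner promised several examples from every task may do better on a given class. Finally, the candidate sets of Lemma 4 can be exponentially large, and we do not give an efficient general implementation.
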